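# A Convex Hull Barrier for Consensus-based Optimization with Common Noise in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing iterative consensus-based optimization (SICBO) algorithm of Wei and Bian drives all particles by the same componentwise Gaussian noise. Its error estimate controls the essential infimum of the final objective value. We study how far such an estimate can be upgraded to one that holds with appreciable probability. Let the initial particles and the minimizer lie in $[-1,1]^d$, and let $\delta\sqrt d$ be the distance from the minimizer to the convex hull of these particles. First, for drift steps and noise levels in $[0,1]$ and any $\chi>3/2$, we prove that with probability at least $1-e^{-c\delta^2d}$ no particle ever comes closer than $c\delta^\chi\sqrt d$ to the minimizer. Here $c$ depends only on $\chi$. The bound holds for every objective and every number of particles, even if the weights, steps and noise levels are chosen adaptively. Second, we show by examples for SICBO itself that the exponent $3/2$ and the order $\delta^2d$ cannot be improved. Finally, for uniform initial data we find the exact exponential rate of particles below which the method fails on every objective with a given minimizer. For a typical minimizer in the cube, the threshold is $(2.139\ldots)^d$.

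**Keywords** Nonsmooth nonconvex optimization · Consensus-based optimization · Common noise · Lower bound · Random polytope

## 1 Introduction

Consensus-based optimization (CBO) is a derivative-free particle method for finding a global minimizer $x^*$ of a function $f:\mathbb R^d\to\mathbb R_+$. It was introduced by Pinnau et al. [10], and Carrillo et al. [3] adapted it to high dimension by letting the noise act componentwise. Ha, Jin and Kim [7, 8] gave all particles the same noise. This allowed them to analyze the finite system directly, under parameter conditions that do not involve $d$.

Wei and Bian [12] extended this analysis to nonsmooth and possibly non-Lipschitz objectives. Given a smoothing function $\tilde f$ of $f$ and parameters $\mu_k\downarrow0$, their SICBO algorithm is

$$
x^{i,k+1}=x^{i,k}-\gamma(x^{i,k}-\bar x^{\star,k})-\sum_{l=1}^d(x_l^{i,k}-\bar x_l^{\star,k})\eta_l^ke_l,\qquad
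\bar x^{\star,k}=\frac{\sum_{i=1}^Nx^{i,k}e^{-\beta\tilde f(x^{i,k},\mu_k)}}{\sum_{i=1}^Ne^{-\beta\tilde f(x^{i,k},\mu_k)}},\tag{1}
$$

with i.i.d. $\eta_l^k\sim\mathcal N(0,\zeta^2)$. If

$$(1-\gamma)^2+\zeta^2<1,\tag{2}$$

all particles converge almost surely to one point $x_\infty$ [12, Theorem 3]. Under a further condition linking the initial law to the parameters, [12, Theorem 5] bounds $\operatorname{ess\,inf}f(x_\infty)-f(x^*)$. An essential infimum gives no information on the probability of a good run. It is therefore natural to ask for an estimate that holds with appreciable probability and for general initial data.

When the particles have independent noises, estimates in probability are available; see Fornasier, Klock and Riedl [6] and, for separable objectives, Bonandin, Riedl and Veneruso [1]. Common noise remains in use in finite-particle analysis [9], but less is known about its limits. The authors of [6] remark that it is less explorative and that its analysis needs concentrated initial data. Byeon, Ha and Won [2] report under-exploration in experiments. Without noise, and for $\gamma\le1$, the particles stay in their initial convex hull [7]. With noise they can leave it in a single step. For a related swarm method, Vrabel [11] found a reachability obstruction when the initial particles agree in a coordinate. We know of no earlier lower bound for the noisy scheme (1) that applies to general initial configurations and all objectives.

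This paper shows that in high dimension the convex hull remains a barrier in the presence of common noise. Throughout, $x^*$ and the initial particles lie in $[-1,1]^d$. Our contributions are the following.

- For steps and noise levels in $[0,1]$, we bound the error of all iterates from below in terms of the distance from $x^*$ to the initial hull (Theorem 1). The constants do not depend on $f$, $N$, $d$, $\beta$, $\mu_k$, $\gamma$ or $\zeta$. A version with an enlarged hull covers steps up to any fixed number below $2$.
- If the first noise level is bounded below, we show that the error stays above a constant times the $3/2$ power of the error of the *first* weighted average, outside an exponentially small event (Theorem 2).
- For every fixed $\gamma\le1$ and $\zeta>0$ satisfying (2), we give examples in which SICBO attains the exponent $3/2$ and the order of the probability bound (Theorem 3).
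- For uniform initial data and steps at most $1$, we identify the exact exponential threshold for $N$ (Theorem 4). Below it, the method fails on every objective. Above it, SICBO succeeds for a suitable convex objective and suitable parameters.

Section 2 collects the probabilistic tools, and Section 3 describes the class of algorithms. Section 4 proves the lower bounds. Section 5 treats sharpness and the number of particles. Section 6 gives examples, and Section 7 concludes.

## 2 Notations and preliminaries

**Notations.** We write $\mathcal S=[-1,1]^d$, $\|\cdot\|$ for the Euclidean norm, $\odot$ for the componentwise product, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The variable $Z$ is standard normal with density $\varphi$. Errors are measured by

$$\mathcal E(x)=\Big(\frac1d\sum_{l=1}^d\min\{1,|x_l-x_l^*|^2\}\Big)^{1/2}\le\frac{\|x-x^*\|}{\sqrt d}.$$

The first tool is a product form of the usual martingale concentration argument.

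**Lemma 1.** *Let $L\ge1$ and $g\in[-L,L]^d$. For $l=1,\dots,d$, let $\{Y_{k,l}\}_{k\ge0}$ be supermartingales for one filtration $\{\mathcal F_k\}$, with $|Y_{k,l}-Y_{0,l}|\le L$. Suppose that $Y_{k+1,1},\dots,Y_{k+1,d}$ are conditionally independent given $\mathcal F_k$. Then, for $0<t\le1$,*

$$\mathbb P\Big(\exists k:\ \sum_l|g_l|(Y_{k,l}-Y_{0,l})\ge t\|g\|^2\Big)\le e^{-t^2\|g\|^2/(4L^2)}.$$

*Proof.* Put $\lambda=t/(2L^2)$ and $\Pi_k=\prod_l\big(1+\lambda|g_l|(Y_{k,l}-Y_{0,l})\big)$. Each factor lies in $[1/2,3/2]$. By conditional independence, $\Pi_k$ is a positive supermartingale with $\Pi_0=1$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the event in question forces $\log\Pi_k\ge(\lambda t-\lambda^2L^2)\|g\|^2$ for some $k$. Ville's inequality $\mathbb P(\sup_k\Pi_k\ge a)\le1/a$ gives the result. ∎

Next we record some Gaussian identities. For $m\ge0$ and $s>0$, let

$$\psi_m(s)=\frac{\varphi(s-m)-\varphi(s+m)}s=2\varphi(m)e^{-s^2/2}\frac{\sinh(ms)}s,\qquad H(m)=\int_0^\infty\psi_m(s)\,ds.$$

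Then, for $t>0$,

$$\mathbb E\Big[\frac1{m+Z};|m+Z|\ge t\Big]=\int_t^\infty\psi_m(s)\,ds\in[0,H(m)].\tag{3}$$

Differentiation gives $H'=1-mH$, and $H(0)=0$. Hence $H(m)=e^{-m^2/2}\int_0^me^{s^2/2}ds\le m$ is a rescaled Dawson integral. Integration by parts gives $\frac d{dm}\mathbb E\log|m+Z|=H(m)$. For fixed $q\in(-1,1)$ we also have

$$mH(m)=1+m^{-2}+O(m^{-4})\quad(m\to\infty),\qquad \mathbb E|1+sZ|^q=1+\tfrac{q(q-1)}2s^2+O(s^3)\quad(s\downarrow0).\tag{4}$$

The first formula is the standard expansion of Dawson's integral. The second is Taylor's formula on $\{|sZ|\le1/2\}$. The complement contributes an exponentially small amount, because $|x|^q$ is locally integrable.

**Lemma 2.** *There are $p\in(0,1/2]$ and $c_0\in(0,1]$ such that, for all $|a|\le1$ and $0\le\zeta\le1$,*

$$\mathbb E|a+\zeta Z|^p\le1-c_0(1-|a|+\zeta^2).$$

*Proof.* By symmetry, take $a\ge0$. Let $G(m)=\mathbb E\log|m+Z|$. We claim that $G(m)<\log\max\{m,1\}$.

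For $m\le1$, this follows from $G(m)\le G(0)+m^2/2$ and $G(0)=-0.635\ldots$. For $m\ge1$, the function $G(m)-\log m$ has derivative $-H'(m)/m$. At every zero of $H'$ we have $H''=-H<0$. Together with $H'(0)=1$ and (4), this shows that $H'$ changes sign exactly once, from positive to negative. Thus $G(m)-\log m$ first decreases and then increases strictly to its limit $0$. It is negative at $m=1$, which proves the claim.

By (4), in a relatively open neighborhood of $(a,\zeta)=(1,0)$ in $[0,1]^2$ we have $\mathbb E|a+\zeta Z|^{1/2}\le1-c(1-a+\zeta^2)$ for some $c>0$. By Jensen's inequality, the same bound holds there for every exponent $p\le1/2$, with $2pc$ in place of $c$.

At every point outside this neighborhood, the claim gives $\mathbb E|a+\zeta Z|^p<1$ for some $p>0$; for $\zeta=0$ this is immediate. This strict inequality persists at nearby points and for smaller $p$. By compactness, one $p$ makes the moment uniformly less than $1$ outside the neighborhood. ∎

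The reciprocal of a Gaussian variable is not integrable. The next lemma rescales it so that its truncated mean differs from $1$ only by an amount controlled by the discarded tail.

**Lemma 3.** *Let $0<\kappa<1$. There is $C_\kappa\ge1$ with the following property. For $|a|\le1$ and $0\le\zeta\le1$, not both zero, there is a nonzero $\theta\in[\min\{a,0\},1]$, measurable in $(a,\zeta)$, such that $V=\theta/(a+\zeta Z)$ satisfies $\mathbb E|V|^\kappa\le1$ and*

$$\big|1-\mathbb E[V;|V|\le h]\big|\le C_\kappa\,\mathbb E\big[\min\{|V|,h\vee1\};|V|>h\big]\qquad\text{for all }h>0.\tag{5}$$

*Proof.* If $\zeta=0$, take $\theta=a$, so that $V=1$. Otherwise put $m=|a|/\zeta$ and $X=m+Z$. By (4),

$$\mathbb E|H(m)X|^{-\kappa}=1-\frac{\kappa(1-\kappa)}{2m^2}+O(m^{-3}).$$

Choose $m_0\ge3$ such that, for $m\ge m_0$, this quantity is at most $1$ and $1\le mH(m)\le2$.

(i) Let $m\ge m_0$. Take $\theta=\operatorname{sgn}(a)\zeta/H(m)$. Then $|\theta|\le|a|$ and $V$ has the law of $1/(H(m)X)$, so the moment bound holds. Put $t=1/(hH(m))$. By (3), the left side of (5) equals

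$$J=\frac1{H(m)}\int_0^t\psi_m(s)\,ds\le1.$$

Since $\log\cosh x\ge\frac13\min\{x^2,x\}$ for $x\ge0$, we have

$$\frac{\psi_m(2s)}{\psi_m(s)}=e^{-3s^2/2}\cosh(ms)\ge1\qquad\text{for }s\le m/6.$$

For $t\le m/3$, it follows that

$$\int_0^t\psi_m\le2\int_{t/2}^t\psi_m\le\frac4t\,\mathbb P(|X|<t).$$

For $t>m/3$, splitting the integral at $m/3$ gives the bound $\frac{15}m\mathbb P(|X|<t)$. In both cases,

$$J\le\max\{4h,15\}\,\mathbb P(|V|>h).$$

This proves (5) with constant $60$ when $h\ge1/4$. When $h<1/4$, the expectation on the right of (5) is at least $\frac14\mathbb P(|V|>\frac14)\ge\frac14\mathbb P(|X|<2m)\ge\frac18$, while $J\le1$.

(ii) Let $m<m_0$. Take $\theta=c_1\zeta$ with $c_1=((1-\kappa)/2)^{1/\kappa}$. Then $V$ has the law of $c_1/X$ or of $-c_1/X$. The moment bound follows from

$$\mathbb E|X|^{-\kappa}\le1+\frac{2\varphi(0)}{1-\kappa}\le\frac2{1-\kappa}.$$

By (3), the left side of (5) is at most $1+m_0$. With $h'=h\vee1$, the expectation on the right is at least $h'\,\mathbb P(|X|<c_1/h')\ge2c_1\varphi(m_0+1)$. ∎

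## 3 Adaptive CBO algorithm with common noise

Our lower bounds apply to the following class of methods. Let $\{\mathcal F_k\}$ be a filtration, and let $\xi^k\sim\mathcal N(0,I_d)$ be $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

> **Algorithm 1** (Adaptive CBO with common noise)
>
> **Input:** a constant $b\in[0,1)$ and $\mathcal F_0$-measurable points $x^{1,0},\dots,x^{N,0}\in\mathcal S$. Set $k=0$.
>
> **Step 1.** Choose, in an $\mathcal F_k$-measurable way, a probability vector $(\pi^{i,k})_{i=1}^N$, a step $\gamma_k\in[0,1+b]$ and a noise level $\zeta_k\in[0,1]$.
>
> **Step 2.** Set $\bar x^{\star,k}=\sum_i\pi^{i,k}x^{i,k}$ and $A_l^k=1-\gamma_k-\zeta_k\xi_l^k$.
>
> **Step 3.** Set $x^{i,k+1}=\bar x^{\star,k}+A^k\odot(x^{i,k}-\bar x^{\star,k})$ for all $i$. Replace $k$ by $k+1$ and go to Step 1.

The target $x^*\in\mathcal S$ is $\mathcal F_0$-measurable, so the choices in Step 1 may even use it. Under (2), SICBO with initial data in $\mathcal S$ is an instance with $b=\max\{\gamma-1,0\}$. Any other box is reduced to $\mathcal S$ by shifting and rescaling the coordinates.

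Let $K_k=\operatorname{conv}\{x^{1,k},\dots,x^{N,k}\}$ and $K=K_0$. Define

$$K^{[b]}=\Big\{\frac{u-bu'}{1-b}:u,u'\in K\Big\},\qquad\Lambda=\frac{1+b}{1-b}.$$

The set $K^{[b]}$ is compact and convex, $K\subseteq K^{[b]}\subseteq\Lambda\mathcal S$, and $K^{[0]}=K$.

As observed in [7, 8], common noise multiplies all particle differences by the same factors. We use this fact in the form

$$x^{i,k}=y^k+D^k\odot x^{i,0},\qquad \bar x^{\star,k}=y^k+D^k\odot u^k=y^{k+1}+D^{k+1}\odot u^k.\tag{6}$$

Here $u^k=\sum_i\pi^{i,k}x^{i,0}\in K$, and

$$y_l^0=0,\quad D_l^0=1,\qquad y_l^{k+1}=y_l^k+(1-A_l^k)D_l^ku_l^k,\quad D_l^{k+1}=A_l^kD_l^k.\tag{7}$$

Formula (6) follows from Step 3 by induction.

**Remark 1.** If $(\gamma_k,\zeta_k)=(1,0)$, all later particles equal one point of $K_k$. Replacing this pair and all later pairs by $(0,0)$ freezes the hull at $K_k$ and does not change the set of points covered by the hulls. In proving lower bounds we may therefore assume that $(1,0)$ is never chosen. Then all $D_l^k$ are nonzero almost surely.

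## 4 Convex hull barrier

In this section, probabilities are conditional on $\mathcal F_0$. The idea is to view $x^*$ in the frame (6), where the hull is fixed and the target moves. In this frame the target is pushed away from the hull on average. The exceptions are coordinates in which the swarm has become too narrow, and we first show that such coordinates are unlikely to recover.

### 4.1 Collapse of a coordinate

With $p$ and $c_0$ from Lemma 2, set $C_1=4\Lambda/c_0$ and $B=6(2C_1)^{1/p}$. For a fixed coordinate $l$, define the stopping time

$$\tau=\tau_l=\inf\{k\ge1:\ |x_l^*-\bar x_l^{\star,k-1}|>B|D_l^k|\}.$$

On $\{\tau<\infty\}$, put $\Delta=|x_l^*-\bar x_l^{\star,\tau-1}|$ and, for $k\ge\tau$,

$$Q_k=Q_{k,l}=F\Big(\frac{6(y_l^k-y_l^\tau)}\Delta,\frac{6D_l^k}\Delta\Big),\qquad F(s,D)=\min\{1,\ s^2+C_1|D|^p\}.$$

**Lemma 4.** *The following statements hold.*

(i) *$Q_\tau\le1/2$, and $\mathbb E[Q_{k+1}\mid\mathcal F_k]\le Q_k$ on $\{\tau\le k\}$.*

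(ii) *If $k\ge\tau$ and $Q_k<1$, then $|x_l-x_l^*|>\Delta/2$ for all $x\in K_k$.*

*Proof.* (i) First, $Q_\tau\le C_1(6/B)^p=1/2$. By (7), it remains to show that

$$\mathbb EF(s+(1-A)Du,AD)\le F(s,D)$$

whenever $|u|\le1$ and $A=1-\gamma-\zeta Z$ with $\gamma\in[0,1+b]$ and $\zeta\in[0,1]$. This is clear if $F(s,D)=1$. Otherwise $|s|,|D|<1$, and

$$\mathbb E(s+(1-A)Du)^2\le s^2+2\gamma|D|+(\gamma^2+\zeta^2)D^2\le s^2+4(\gamma+\zeta^2)|D|^p.$$

Since $1-|1-\gamma|\ge\gamma/\Lambda$, Lemma 2 gives

$$C_1\mathbb E|AD|^p\le C_1|D|^p-4(\gamma+\zeta^2)|D|^p.$$

Adding the two estimates proves (i).

(ii) If $Q_k<1$, then $|y_l^k-y_l^\tau|$ and $|D_l^k|$ are less than $\Delta/6$. By (6), also $|y_l^\tau-\bar x_l^{\star,\tau-1}|\le|D_l^\tau|<\Delta/6$. Hence $|x_l-\bar x_l^{\star,\tau-1}|<\Delta/2$ for all $x\in K_k$. ∎

### 4.2 A lower bound uniform in the parameters

Fix $\kappa\in(0,1)$, and let $\theta_k\in[-b,1]$ be given by Lemma 3 for the pair $(1-\gamma_k,\zeta_k)$. Set

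$$z_k=\prod_{j<k}\theta_j,\qquad S^k=\sum_{j<k}(z_j-z_{j+1})u^j,\qquad M_l^k=\frac{z_k}{D_l^k}.$$

The scalar $z_k$ is common to all coordinates, and $|z_k|\le1$. By Lemma 3, $|M_l^k|^\kappa$ is a supermartingale starting from $1$. Since $1-\theta\le\Lambda(1-|\theta|)$ on $[-b,1]$, we have

$$\sum_{j=n}^{k-1}|z_j-z_{j+1}|+|z_k|\le\Lambda|z_n|\qquad(n\le k).\tag{8}$$

Moreover,

$$S^k+z_ku\in K^{[b]}\qquad\text{for all }u\in K.\tag{9}$$

Indeed, $S^k+z_ku=T_0\circ\dots\circ T_{k-1}(u)$, where $T_j(v)=u^j+\theta_j(v-u^j)$. Each $T_j$ maps $K^{[b]}$ into itself. By convexity it suffices to check this for $\theta_j=1$, which is trivial, and for $\theta_j=-b$. In the latter case,

$$T_j\Big(\frac{v-bv'}{1-b}\Big)=\frac{\big((1-b^2)u^j+b^2v'\big)-bv}{1-b}\in K^{[b]}\qquad(v,v'\in K).$$

The next lemma compares $x^*$ with the point in (9), one coordinate at a time.

**Lemma 5.** *There is $C_3=C_3(b,\kappa)\ge\Lambda$ with the following property. For each $l$ and $\sigma\in\{-1,1\}$, there is a submartingale $\{X_k\}$ with $X_0=\sigma x_l^*$ and $|X_k|\le C_3$ such that, for all $k$, all $u\in K$ and $x=y^k+D^k\odot u$,*

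$$X_k-\sigma(S_l^k+z_ku_l)\le C_3\min\{1,\ |M_l^{k\wedge\tau}|\,|x_l-x_l^*|\}.\tag{10}$$

*Given $\mathcal F_k$, the variable $X_{k+1}$ is a function of $\xi_l^k$ alone.*

*Proof.* Put $R_k=(x_l^*-y_l^k)/D_l^k$ and $w_k=R_k-u_l^k$. By (6) and (7),

$$x_l^*-\bar x_l^{\star,k}=D_l^kw_k,\qquad R_{k+1}=u_l^k+\frac{w_k}{A_l^k}.\tag{11}$$

Thus $\tau$ is the first time $k+1$ with $|w_k/A_l^k|>B$. For $k<\tau$ it follows that $|R_k|\le B+1$ and $|w_k|\le2B$.

On $\{\tau<\infty\}$, let $W=\min\{1,|M_l^\tau|\Delta\}$. Since $\Delta>|D_l^\tau|$, we have $W\ge|z_\tau|$. With $C_2=1+\Lambda+2BC_\kappa$, define

$$X_k=\begin{cases}\sigma(S_l^k+z_kR_k),&k<\tau,\\[2pt] \sigma S_l^\tau+W\big(2C_2(1-Q_k)-\Lambda\big),&k\ge\tau.\end{cases}$$

By (8), $|X_k|\le C_3:=4C_2$. The last assertion of the lemma holds because $z_{k+1}$ and $S^{k+1}$ are $\mathcal F_k$-measurable.

We now verify the submartingale property. On $\{\tau\le k\}$ it follows from Lemma 4(i). Suppose that $\tau>k$. If $w_k=0$, then $X_{k+1}=X_k$. Otherwise put

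$$V=\frac{\theta_k}{A_l^k},\qquad h=\frac{B|\theta_k|}{|w_k|},$$

so that $\tau=k+1$ exactly when $|V|>h$. If $|V|\le h$, then (11) gives

$$X_{k+1}-X_k=\sigma z_kw_k(V-1).$$

If $|V|>h$, then $W=\min\{1,|z_kw_kV|\}$. Using $Q_\tau\le1/2$ and $|z_{k+1}|\le W$, we get

$$X_{k+1}-X_k\ge-\sigma z_kw_k-\sigma z_{k+1}u_l^k+(C_2-\Lambda)W\ge-\sigma z_kw_k+2BC_\kappa W.$$

Since $|z_kw_k|(h\vee1)\le2B$, we also have $2BW\ge|z_kw_k|\min\{|V|,h\vee1\}$. Taking expectations given $\mathcal F_k$,

$$\mathbb E[X_{k+1}-X_k]\ge|z_kw_k|\Big(C_\kappa\mathbb E\big[\min\{|V|,h\vee1\};|V|>h\big]-\big|1-\mathbb E[V;|V|\le h]\big|\Big)\ge0,$$

where the last inequality is (5).

It remains to prove (10). For $k<\tau$, its left side is $\sigma z_k(R_k-u_l)$. The modulus of this number is at most $2B$ and equals $|M_l^k||x_l-x_l^*|$, so (10) holds.

For $k\ge\tau$, (8) gives $|S_l^k-S_l^\tau+z_ku_l|\le\Lambda|z_\tau|\le\Lambda W$. The left side of (10) is therefore at most $2C_2W(1-Q_k)$. This vanishes if $Q_k=1$. If $Q_k<1$, Lemma 4(ii) gives $W\le2\min\{1,|M_l^\tau||x_l-x_l^*|\}$, and (10) follows. ∎

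We can now prove the main result.

**Theorem 1.** *For $b\in[0,1)$ and $\chi>3/2$, there is $c=c(b,\chi)>0$ with the following property. Let $x^*\in\mathcal S$ and $\delta=\operatorname{dist}(x^*,K^{[b]})/\sqrt d$. Then every instance of Algorithm 1 satisfies*

$$\mathbb P\Big(\mathcal E(x)\ge c\,\delta^\chi\ \text{ for all }k\ge0\text{ and all }x\in K_k\Big)\ge1-e^{-c\delta^2d}.$$

*In particular, the bound applies simultaneously to all particles, all weighted averages and their limits.*

*Proof.* Assume $\delta>0$, and choose $\kappa\in(0,1)$ with $\chi=1/2+1/\kappa$. Let $\hat x$ be the projection of $x^*$ onto $K^{[b]}$, and let $g=x^*-\hat x$. Then $\delta\le2$, $|g_l|\le2\Lambda$, and

$$\langle g,x^*-v\rangle\ge\|g\|^2=\delta^2d\qquad\text{for all }v\in K^{[b]}.\tag{12}$$

Coordinates with $g_l=0$ are omitted below. Let $X_{k,l}$ be the process of Lemma 5 with $\sigma=\operatorname{sgn}g_l$, and define

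$$\rho=\Big(\frac\delta{4C_3}\Big)^{1/\kappa},\qquad\varepsilon_l=\rho\sqrt{\frac{|g_l|}\delta},\qquad U_{k,l}=\min\{1,|\varepsilon_lM_l^{k\wedge\tau_l}|^\kappa\}.$$

Note that $\varepsilon_l\le\sqrt{\delta|g_l|}/(4C_3)\le1$. Each $U_{k,l}$ is a supermartingale, and hence so is

$$Y_{k,l}=C_3U_{k,l}-X_{k,l}.$$

Given $\mathcal F_k$, the variable $Y_{k+1,l}$ depends only on $\xi_l^k$. Thus Lemma 1 applies with $L=3C_3$.

By the power mean inequality,

$$C_3\sum_l|g_l|U_{0,l}=C_3\rho^\kappa\delta^{-\kappa/2}\sum_l|g_l|^{1+\kappa/2}\le C_3\rho^\kappa\delta d=\frac{\delta^2d}4.\tag{13}$$

Let $x=y^k+D^k\odot u\in K_k$ with $u\in K$. Distinguishing whether $|x_l-x_l^*|\ge\varepsilon_l$ or not, we obtain

$$\min\{1,|M_l^{k\wedge\tau_l}||x_l-x_l^*|\}\le\varepsilon_l^{-2}\min\{1,|x_l-x_l^*|^2\}+U_{k,l}.$$

Insert this into (10), multiply by $|g_l|$ and sum over $l$. Since $|g_l|\varepsilon_l^{-2}=\delta\rho^{-2}$, we get

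$$
\begin{aligned}
\sum_l|g_l|(Y_{k,l}-Y_{0,l})&\ge\langle g,x^*-S^k-z_ku\rangle-\frac{\delta^2d}4-C_3\delta\rho^{-2}d\,\mathcal E(x)^2\\
&\ge\frac34\delta^2d-C_3\delta\rho^{-2}d\,\mathcal E(x)^2,
\end{aligned}
$$

where the first inequality uses (13), and the second uses (9) and (12).

If $\mathcal E(x)\le(\delta/(4C_3))^\chi$, the right side is at least $\|g\|^2/2$. By Lemma 1, this happens for some $k$ and $x$ with probability at most $\exp(-\delta^2d/(144C_3^2))$. ∎

**Remark 2.** The set $K^{[b]}$ cannot be replaced by a smaller one. Take $\zeta_k=0$ and $\gamma_k=1+b$, and let $u^k$ alternate between $u$ and $u'$. Then (7) gives $x_\infty=(u-bu')/(1-b)$. So, on the scale $\sqrt d$, the targets that Algorithm 1 can approach with probability $e^{-o(d)}$ are exactly those it can approach without noise.

### 4.3 A lower bound for a fixed noise level

If the first noise level is bounded below, the exponent $3/2$ holds exactly. In addition, the hull can be replaced by the single point $\bar x^{\star,0}$.

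**Theorem 2.** *For $b\in[0,1)$ and $\underline\zeta\in(0,1]$, there is $c=c(b,\underline\zeta)>0$ with the following property. Let $x^*\in\mathcal S$ and $\delta_0=\|\bar x^{\star,0}-x^*\|/\sqrt d$. Then every instance of Algorithm 1 with $\zeta_0\ge\underline\zeta$ satisfies*

$$\mathbb P\Big(\mathcal E(x)\ge c\,\delta_0^{3/2}\ \text{ for all }k\ge1\text{ and all }x\in K_k\Big)\ge1-e^{-c\delta_0^2d}.$$

*Proof.* Obtain $g$ from $x^*-\bar x^{\star,0}$ by setting all entries of modulus less than $\delta_0/2$ to zero. Then $|g_l|\le2$ and $\|g\|^2\ge\frac34\delta_0^2d$. The density of $A_l^0$ is bounded below on $[-1,1]$. Hence, for some $\alpha=\alpha(b,\underline\zeta)\in(0,1]$,

$$\mathbb P(\tau_l=1)\ge\mathbb P(|A_l^0|<|g_l|/B)\ge4\alpha|g_l|.$$

Put $X_{k,l}=\mathbf 1_{\{\tau_l=1\}}(1-Q_{k,l})$ for $k\ge1$, and $X_{0,l}=\mathbb EX_{1,l}$. By Lemma 4(i), this is a submartingale with values in $[0,1]$, and $X_{0,l}\ge2\alpha|g_l|$. Apply Lemma 1 to $-X_{k,l}$ with $L=2$ and $t=\alpha$. Outside an event of probability at most $e^{-\alpha^2\|g\|^2/16}$,

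$$\sum_l|g_l|X_{k,l}\ge\alpha\|g\|^2\qquad\text{for all }k.$$

If $k\ge1$, $x\in K_k$ and $X_{k,l}>0$, then Lemma 4(ii) gives $\min\{1,|x_l-x_l^*|^2\}\ge g_l^2/4\ge\delta_0|g_l|/8$. Summing over $l$ yields $\mathcal E(x)^2\ge3\alpha\delta_0^3/32$. ∎

**Remark 3.** The constant in Theorem 2 degenerates for small steps and small noise. For the values $\gamma=0.01$ and $\zeta=0.1$ used in [12], the density of $A_l^0$ at the origin is below $10^{-20}$. Theorem 1 has no such dependence. In particular, it is uniform over all Euler schemes $\gamma=\lambda h\le1$, $\zeta=\sigma\sqrt h\le1$, whatever the ratio $\sigma^2/\lambda$.

## 5 Sharpness and the number of particles

### 5.1 Sharpness

Although Algorithm 1 is much more flexible than SICBO, the bounds above are attained by SICBO on a simple convex objective. For $1\le n\le d$ and $0<a\le1$, let

$$\mathcal P=\{x\in\mathcal S:x_1+\dots+x_n\le0\},\qquad x^*=a(e_1+\dots+e_n),$$

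$$f(x)=\|x-x^*\|,\qquad\tilde f(x,\mu)=\sqrt{\|x-x^*\|^2+\mu^2}.$$

We run (1) from i.i.d. uniform points in $\mathcal P$, with $\beta=N$ and $\mu_k\le1/N$. The projection of $x^*$ onto $\mathcal P$ is $0$. Therefore $\operatorname{dist}(x^*,K)\ge a\sqrt n$, and this distance tends to $a\sqrt n$ as $N\to\infty$.

**Theorem 3.** *Fix $\gamma\in(0,1]$ and $\zeta>0$ satisfying (2). There is $C=C(\gamma,\zeta)\ge1$ such that the following hold in the setting above.*

(i) *If $n=d$ and $a=\delta\in(0,1/C]$, then*

$$\lim_{d\to\infty}\liminf_{N\to\infty}\mathbb P\big(\|x_\infty-x^*\|\le C\delta^{3/2}\sqrt d\big)=1.$$

(ii) *If $a=1/2$ and $\delta^2d=n/4$, then for every $\varepsilon>0$,*

$$\liminf_{N\to\infty}\mathbb P(\|x_\infty-x^*\|\le\varepsilon)\ge e^{-C\delta^2d}.$$

*Proof.* Use the same noise and the same sequence of initial points for all $N$. We first show that

$$\limsup_{N\to\infty}f(x_\infty)\le\operatorname{dist}(x^*,A^0\odot\mathcal P)\qquad\text{a.s.}\tag{14}$$

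Let $r_N=\max_{u\in\mathcal P}\min_i\|u-x^{i,0}\|$, so that $r_N\to0$ almost surely. Gibbs weights $\pi_i\propto e^{-\beta t_i}$ satisfy

$$\beta\sum_i\pi_i\big(t_i-\min_jt_j\big)\le-\sum_i\pi_i\log\pi_i\le\log N.$$

Since $f$ is convex and $1$-Lipschitz, it follows that for all $u\in\mathcal P$,

$$f(\bar x^{\star,k})\le f(y^k+D^k\odot u)+\epsilon_{N,k},\qquad\epsilon_{N,k}=r_N\|D^k\|+\frac{1+\log N}N.\tag{15}$$

The vectors $D^k$ do not depend on $N$, so $\epsilon_{N,k}\to0$ for each $k$.

For $k=0$, (15) and the uniqueness of the projection give $\bar x^{\star,0}\to0$, and hence $y^1\to0$. For $k=1$, (15) then gives (14) with $\bar x^{\star,1}$ in place of $x_\infty$. For $k\ge2$, take $u=u^{k-1}$ and use (6) to get

$$f(\bar x^{\star,k})-f(\bar x^{\star,k-1})\le\min\{\epsilon_{N,k},2\|D^k\|\}.$$

By (2), $\sum_k\mathbb E\|D^k\|<\infty$. By dominated convergence, the sum over $k\ge2$ of the right side tends to $0$ almost surely. Since $\bar x^{\star,k}\to x_\infty$, this proves (14).

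(i) Let $\varphi_->0$ and $\varphi_+$ be the minimum and maximum of the density of $A_l^0$ on $[-1,1]$. Choose $L\ge1$ with $2L\varphi_->H((1-\gamma)/\zeta)/\zeta$. For $\delta\le1/L$, define

$$u_l=\begin{cases}\delta/A_l^0,&|A_l^0|\ge L\delta,\\-1,&|A_l^0|<L\delta.\end{cases}$$

The $u_l$ are i.i.d. with values in $[-1,1]$, and (3) gives $\mathbb Eu_l<0$. Moreover,

$$\mathbb E|A_l^0u_l-\delta|^2\le(2L\delta)^2\cdot2L\delta\varphi_+.$$

By the law of large numbers, with probability tending to $1$ we have $u\in\mathcal P$ and $\|A^0\odot u-x^*\|^2\le9L^3\varphi_+\delta^3d$. Now apply (14).

(ii) The event that $A_l^0\le-1/2$ for all $l\le n$ has probability $q^n$, where $q=q(\gamma,\zeta)>0$. On this event, set $u_l=1/(2A_l^0)$ for $l\le n$ and $u_l=0$ otherwise. Then $u\in\mathcal P$ and $A^0\odot u=x^*$. Again (14) gives the result. ∎

**Remark 4.** By (i), Theorem 1 with $b=0$ is false for every $\chi<3/2$. By (ii), its probability exponent has the right order. The assumptions on the noise are also needed. With independent noise for each particle, in the example above some particle would land in any given neighborhood of $x^*$ after one step, with probability tending to $1$ as $N\to\infty$. If $\zeta_0$ were unrestricted and $\bar x^{\star,0}$ were interior to $K$, then $K_1$ would contain $x^*$ with probability tending to $1$ as $\zeta_0\to\infty$.

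### 5.2 The exact particle threshold

We now take i.i.d. uniform initial points in $\mathcal S$, the type of initialization used in [12]. Let

$$\Psi(\lambda)=\log\frac{\sinh\lambda}\lambda,\qquad I(t)=\sup_\lambda\{\lambda t-\Psi(\lambda)\}.$$

The Cramér function $I$ is even, smooth on $(-1,1)$, and increases to $\infty$ on $[0,1]$. Consider deterministic targets $x^*\in[-1,1]^d$, one for each $d$, whose empirical coordinate distributions converge weakly to a law $\nu$. Put

$$s^*=\int I\,d\nu\in[0,\infty].$$

**Theorem 4.** *Suppose that $s^*>0$, and let $N=N(d)$.*

(i) *If $\limsup d^{-1}\log N<s^*$, there is $c>0$ with the following property. For all large $d$ and every instance of Algorithm 1 with $b=0$, with probability at least $1-e^{-cd}$ we have $\mathcal E(x)\ge c$ for all $k$ and all $x\in K_k$.*

(ii) *If $\liminf d^{-1}\log N>s^*$, there are deterministic convex Lipschitz objectives with unique minimizer $x^*$ for which SICBO, with $\beta=\gamma=1$, $\zeta=0$ and sufficiently small $\mu_0$, satisfies $\|x_\infty-x^*\|/\sqrt d\to0$ in probability.*

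Part (i) combines Theorem 1 with the half-space estimate of Dyer, Füredi and McDiarmid [5]. Part (ii) uses a truncation argument from importance sampling, as in Chatterjee and Diaconis [4].

*Proof.* For $\rho\in(0,1)$, put $\lambda_l=I'(\rho x_l^*)$. Then $\lambda_lx_l^*\ge0$, $\|\lambda\|\le I'(\rho)\sqrt d$, and

$$\langle\lambda,\rho x^*\rangle-\sum_l\Psi(\lambda_l)=\sum_lI(\rho x_l^*)=(s_\rho+o(1))d,$$

where $s_\rho=\int I(\rho t)\,d\nu(t)$ increases to $s^*$ as $\rho\uparrow1$.

(i) Choose $\rho$ and $\varepsilon>0$ with $s_\rho>\limsup d^{-1}\log N+2\varepsilon$. By Chernoff's bound, for large $d$,

$$\mathbb P\Big(\max_i\langle\lambda,x^{i,0}\rangle\ge\langle\lambda,\rho x^*\rangle-\varepsilon d\Big)\le Ne^{(\varepsilon-s_\rho+o(1))d}\le e^{-\varepsilon d}.$$

Outside this event, $\langle\lambda,x^*-u\rangle\ge\varepsilon d$ for all $u\in K$. Hence $\delta\ge\varepsilon/I'(\rho)$, and Theorem 1 applies.

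(ii) Fix $\rho$, and take

$$f(x)=\max\{\langle\lambda,x^*-x\rangle,0\}+\frac{\|x-x^*\|}d.$$

Choose $\mu_0$ so that $|\tilde f(\cdot,\mu_0)-f|\le1/d$ on $\mathcal S$. Since $\gamma=1$ and $\zeta=0$, we have $x_\infty=\bar x^{\star,0}$.

Let $\ell(x)=\exp(\langle\lambda,x\rangle-\sum_l\Psi(\lambda_l))$. This is the density, relative to the uniform law, of a product measure $\mathbb Q$ on $\mathcal S$ with mean $\rho x^*$. The weights of $\bar x^{\star,0}$ are proportional to $\tilde\ell(x^{i,0})$, where, uniformly on $\mathcal S$,

$$\tilde\ell(x):=\ell(x^*)e^{-\tilde f(x,\mu_0)}=(1+o(1))\min\{\ell(x),\ell(x^*)\}.$$

Because $s^*>0$, the quantity $d^{-1}\langle\lambda,x^*-\rho x^*\rangle$ has a positive limit. Choose $\varepsilon>0$ below this limit and with $s^*+\varepsilon<\liminf d^{-1}\log N$. Let

$$T=\{x\in\mathcal S:\langle\lambda,x-\rho x^*\rangle\le\varepsilon d\}.$$

Chebyshev's inequality gives $\mathbb Q(T)\to1$. For large $d$ we have $\ell\le\ell(x^*)$ on $T$, and $\max_T\ell=o(N)$. Under the uniform law, therefore,

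$$\mathbb E|\tilde\ell-\ell\mathbf 1_T|\to0,\qquad\mathbb E[\ell^2;T]=o(N).$$

Replace $\tilde\ell$ by $\ell\mathbf 1_T$ using the first relation, and bound the variance using the second. Since $\|x-\rho x^*\|\le2\sqrt d$ on $\mathcal S$, we obtain

$$\frac1N\sum_i\tilde\ell(x^{i,0})\to1,\qquad\Big\|\frac1N\sum_i\tilde\ell(x^{i,0})\frac{x^{i,0}-\rho x^*}{\sqrt d}\Big\|\to0$$

in probability. Hence $\|x_\infty-x^*\|/\sqrt d\le1-\rho+o(1)$ in probability. Letting $\rho\uparrow1$ sufficiently slowly with $d$ completes the proof. ∎

## 6 Examples

In the following examples, $b=0$ and the initial points are i.i.d. uniform in $\mathcal S$.

**Example 6.1** (A typical minimizer). Suppose that $\nu$ is uniform on $[-1,1]$. Integrating by parts and substituting $t=\Psi'(u/2)$ gives

$$s^*=\int_0^1I(t)\,dt=\int_0^\infty\Big(\frac1u-\frac1{e^u-1}\Big)^2du.$$

Thus $e^{s^*}=2.139\ldots$, the constant found in [5] for filling the cube by a random convex hull. With $N\le2.13^d$ and $d$ large, SICBO fails with probability at least $1-e^{-cd}$ on each objective with this minimizer. This includes $\|x-x^*\|^2$, and it holds however $\beta$, $\mu_k$ and $\gamma,\zeta\in[0,1]$ are tuned to $d$.

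**Example 6.2** (A minimizer at a vertex). Let $x^*=(1,\dots,1)$. The volume formula for a simplex gives

$$\mathbb P\Big(\sum_l(1-x_l^{i,0})\le td\Big)\le\frac{(td/2)^d}{d!}\le(et/2)^d.$$

Hence $\delta\ge N^{-1/d}/e$ with probability at least $1-2^{-d}$. Fix $\chi>3/2$ and $\varepsilon>0$. By Theorem 1, reaching $\mathcal E\le\varepsilon$ with probability $1/2$ requires $N\ge(c/\varepsilon)^{d/\chi}$ for all large $d$, where $c=c(\chi)>0$.

**Example 6.3** (Objective values). The functions

$$\frac1d\sum_l|x_l-x_l^*|^q\quad(0<q\le2),\qquad\frac1d\sum_l\big[|x_l-x_l^*|-10\cos(2\pi(x_l-x_l^*))+10\big]$$

satisfy $f(x)-f(x^*)\ge\mathcal E(x)^2$. For them, Theorems 1, 2 and 4(i) also bound the optimality gap from below. The first family includes non-Lipschitz objectives. The second is a translate of the test function in [12, Example 6.1]. In that experiment the minimizer is the center of the sampling box, where $s^*=0$, so the obstruction does not appear.

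## 7 Conclusions

For initial particles and a minimizer in a cube, and for steps and noise levels in $[0,1]$, common noise is exponentially unlikely to bring a CBO swarm close to a minimizer at distance of order $\sqrt d$ from its initial convex hull. This does not contradict the essential infimum estimate of [12]. It shows that any version valid with appreciable probability in high dimension must require the initial hull to nearly contain the minimizer. More particles within that hull, better smoothing and adaptive tuning in this range cannot remove the requirement.

We have not optimized the constants, and our proofs use bounded initial data. We do not know whether Theorem 1 holds at $\chi=3/2$ with a constant uniform in the parameters.

## References

1. Bonandin, S., Riedl, K., Veneruso, S.: Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205 (2026)
2. Byeon, J., Ha, S.-Y., Won, J.-H.: Discrete consensus-based optimization. arXiv:2403.03430 (2024)
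3. Carrillo, J.A., Jin, S., Li, L., Zhu, Y.: A consensus-based global optimization method for high dimensional machine learning problems. ESAIM Control Optim. Calc. Var. 27, S5 (2021)
4. Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Ann. Appl. Probab. 28, 1099–1135 (2018)
5. Dyer, M.E., Füredi, Z., McDiarmid, C.: Volumes spanned by random points in the hypercube. Random Structures Algorithms 3, 91–106 (1992)
6. Fornasier, M., Klock, T., Riedl, K.: Consensus-based optimization methods converge globally. SIAM J. Optim. 34, 2973–3004 (2024)
7. Ha, S.-Y., Jin, S., Kim, D.: Convergence of a first-order consensus-based global optimization algorithm. Math. Models Methods Appl. Sci. 30, 2417–2444 (2020)
8. Ha, S.-Y., Jin, S., Kim, D.: Convergence and error estimates for time-discrete consensus-based optimization algorithms. Numer. Math. 147, 255–282 (2021)
9. Herty, M., Huang, H., Kouhkouh, H.: Convergence of time-discrete finite particle consensus based optimization in Hilbert spaces. arXiv:2608.23066 (2026)
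10. Pinnau, R., Totzeck, C., Tse, O., Martin, S.: A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci. 27, 183–204 (2017)
11. Vrabel, R.: Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization. arXiv:2612.01385 (2026)
12. Wei, J., Bian, W.: Smoothing iterative consensus-based optimization algorithm for nonsmooth nonconvex optimization problems with global optimality. arXiv:2501.07401 (2025)
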